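# A short proof of the rates for estimating a cumulative distribution function under Berkson and classical errors

Claude

*Autonomous unpublished manuscript*

**Abstract**
Suppose that $Y=X+\varepsilon$ and $W=X+\delta$, where $X,\delta,\varepsilon$ are independent and the two error distributions are known. Phuong, Thuy and Doan (2022) obtained upper and minimax lower bounds for estimating the distribution function of $W$ from a sample of $Y$. In their setting, the errors are ordinary smooth or supersmooth and the density of $X$ lies in a Sobolev ball. We give a short, self-contained proof of both sets of bounds. The upper bounds, for the same estimator and under the same assumptions, follow from an algebraic identity and Plancherel's theorem. The lower bounds all follow from one inequality, proved by multiplying the Fejér density by a trigonometric polynomial. As in the original, they need Sobolev smoothness above $1/2$ and a bound on the derivative of the characteristic function of $\varepsilon$. However, the radius of the ball may be arbitrary, and the phase of the characteristic function of $\delta$ need only be uniformly continuous. Under these conditions the same inequality shows that the rate $n^{-1}\ln n$ in the borderline ordinary smooth case is optimal.

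**Keywords** Cumulative distribution function · Deconvolution · Berkson errors · Minimax rates

**Mathematics Subject Classification** 62G05 · 62G20

## 1 Introduction

Consider independent real random variables $X,\delta,\varepsilon$, and put
$$W=X+\delta,\qquad Y=X+\varepsilon. \tag{1.1}$$
The variable $X$ has an unknown density $f_X$. The Berkson error $\delta$ and the classical error $\varepsilon$ have known distributions, and that of $\varepsilon$ is continuous. From independent copies $Y_1,\dots,Y_n$ of $Y$, one wants to estimate the cumulative distribution function (cdf) $F_W$ of $W$.

Errors of the first kind go back to Berkson (1950). When $\delta\equiv0$, the problem is that of deconvolving a cdf; see Fan (1991), Hall and Lahiri (2008), Dattner et al. (2011), Dattner and Reiser (2013) and Dattner et al. (2016). With both errors present, the density of $W$ was estimated by Delaigle (2007), and by Pensky (2017) within a general theory of linear functionals. The cdf of $W$ was treated by Phuong, Thuy and Doan (2022), cited below as PTD. Their main result consists of the upper bounds in their Theorem 4.2 and the minimax lower bounds in their Theorem 4.4. Our aim is to prove these two theorems in full by a simpler argument.

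The larger change concerns the lower bounds. PTD add to the Cauchy density a function defined through a smooth bump in the frequency domain. They must then prove that the sum is non-negative, which takes two integrations by parts and two derivatives of the phase of the characteristic function of $\delta$. They also tune the bump separately for each type of error. We instead multiply the Fejér density by a trigonometric polynomial close to $1$. Non-negativity is then immediate, and the Fourier transform is an explicit row of disjoint triangles. Membership in the Sobolev ball and closeness of the two sample distributions both reduce to one quadratic constraint on the coefficients. A single choice of coefficients therefore serves all the types of errors.

For the upper bounds we keep the division into low and high frequencies used by Dattner et al. (2011) and by PTD. At low frequencies, a two-term identity replaces the series expansion of PTD. At high frequencies, Plancherel's theorem replaces their covariance computation with fourfold integrals. L'Hôpital's rule and a four-line table then give the rates, with no auxiliary lemmas.

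The individual tools have precedents. Bounding a variance by Plancherel's theorem is standard for linear functionals (Butucea and Comte 2009; Pensky 2017). The $\chi^2$ method for deconvolution lower bounds goes back to Fan (1991). Fejér densities modulated by cosines appear in Hall and Meister (2007) and Meister (2009). Goldenshluger and Kim (2021) use a sum of equal cosines on disjoint frequency bands for a pointwise bound. PTD already cancel the phase of the Berkson error and bound the $\chi^2$ divergence by a weighted Plancherel identity. Our coefficients are the usual maximizers of a linear functional on an ellipsoid, as in Donoho and Liu (1991), and our two-point step is the change of measure of Brown and Low (1996). What we add is their combination in Proposition 4.2, with a separate amplitude and phase at each frequency.

Section 2 fixes the notation and recalls the estimator. Section 3 states a general bound for its risk, and Section 4 states the upper and lower rates. All proofs are in Section 5.

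## 2 Notations and the estimator

### 2.1 Notations

We write $\varphi_U(t):=\mathbb E\,\mathrm e^{\mathrm itU}$ for a random variable $U$, and $\varphi_f(t):=\int f(x)\mathrm e^{\mathrm itx}\mathrm dx$ for an integrable function $f$. Integrals without limits are over $\mathbb R$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C>0$. It is understood for all real $t$ when $a,b$ are functions of $t$, and for all large $n$ or $T$ when they depend on $n$ or $T$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$.

For $\alpha>-1/2$ and $L>0$, the Sobolev class $\mathcal S(\alpha,L)$ consists of the probability densities $f$ with
$$\int|\varphi_f(t)|^2(1+t^2)^\alpha\,\mathrm dt\le L.$$
The maximal risk of an estimator $\widehat F$ based on $Y_1,\dots,Y_n$ is
$$\mathcal R[\widehat F]:=\sup_{f_X\in\mathcal S(\alpha,L)}\ \sup_{x\in\mathbb R}\ \mathbb E|\widehat F(x)-F_W(x)|^2 .$$

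### 2.2 The estimator

Since $F_W$ is continuous, the inversion formula of Gil-Pelaez (1951) gives
$$F_W(x)=\frac12-\frac1\pi\int_0^\infty\Im\{\varphi_X(t)\varphi_\delta(t)\mathrm e^{-\mathrm itx}\}\frac{\mathrm dt}t, \tag{2.1}$$
where the integral is improper at both ends. When $\varphi_\varepsilon$ has no zeros, put $m:=\varphi_\delta/\varphi_\varepsilon$. The estimator of PTD with cut-off $T$ is
$$\widehat F_T(x):=\frac12-\frac1{\pi n}\sum_{j=1}^n\int_0^T\Im\{m(t)\mathrm e^{\mathrm it(Y_j-x)}\}\frac{\mathrm dt}t. \tag{2.2}$$
For $\delta\equiv0$ it is due to Dattner et al. (2011).

## 3 A general risk bound

The upper bounds use the following assumption of PTD.

**(A)** For some $b,\tau,\omega>0$, we have $1-|\varphi_\varepsilon(t)|^2\le bt^\tau$ on $[0,\omega]$.

**Proposition 3.1** *Let $\alpha>-1/2$ and $L>0$. Suppose that $\varphi_\varepsilon$ has no zeros, that* **(A)** *holds, and that*
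$$\int|\varphi_\varepsilon(t)|^2(1+t^2)^{-\alpha}\,\mathrm dt<\infty. \tag{3.1}$$
*Then there is a constant $C$ such that, for all $n\geq 1$ and $T\ge1$,*
$$\mathcal R[\widehat F_T]\le C\Big(B(T)+\frac{V(T)}n\Big),$$
*where*
$$B(T):=\int_T^\infty\frac{|\varphi_\delta(t)|^2}{t^{2\alpha+2}}\,\mathrm dt,\qquad V(T):=1+\int_1^T\frac{|m(t)|^2}{t^2}\,\mathrm dt .$$

Condition (3.1) serves only to bound the density of $Y$ uniformly over the class.

## 4 Upper and minimax lower bounds

The ordinary smooth and supersmooth conditions on the errors are
$$(\mathrm O_\delta)\quad|\varphi_\delta(t)|\lesssim(1+|t|)^{-\beta_\delta},\qquad\qquad(\mathrm S_\delta)\quad|\varphi_\delta(t)|\lesssim\mathrm e^{-k_\delta|t|^{\gamma_\delta}},$$
$$(\mathrm O_\varepsilon)\quad|\varphi_\varepsilon(t)|\asymp(1+|t|)^{-\beta_\varepsilon},\qquad\qquad(\mathrm S_\varepsilon)\quad|\varphi_\varepsilon(t)|\asymp\mathrm e^{-k_\varepsilon|t|^{\gamma_\varepsilon}}.$$
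All the parameters are positive, except that we also allow $\beta_\delta=0$. Three of the cut-offs of PTD have the common form
$$T_n(k,\gamma,p):=\left(\frac{\ln n-(p/\gamma)\ln\big(\frac{\ln n}{2k}\big)}{2k}\right)^{1/\gamma}. \tag{4.1}$$
The next statement is their Theorem 4.2.

**Theorem 4.1** *Let $\alpha>-1/2$ and $L>0$, and assume* **(A)**.

*(a) Assume $(\mathrm O_\delta)$, $(\mathrm O_\varepsilon)$ and $\alpha+\beta_\varepsilon>1/2$. Take $T=n^{1/(2\alpha+2\beta_\delta+1)}$ if $\beta_\varepsilon\le\beta_\delta+1/2$, and $T=n^{1/(2\alpha+2\beta_\varepsilon)}$ otherwise. Then*
$$\mathcal R[\widehat F_T]\lesssim\begin{cases}n^{-1}&\text{if }\beta_\varepsilon<\beta_\delta+1/2,\\ n^{-1}\ln n&\text{if }\beta_\varepsilon=\beta_\delta+1/2,\\ n^{-(2\alpha+2\beta_\delta+1)/(2\alpha+2\beta_\varepsilon)}&\text{if }\beta_\varepsilon>\beta_\delta+1/2.\end{cases}$$

*(b) Assume $(\mathrm S_\delta)$ and $(\mathrm S_\varepsilon)$.*

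- *(b1) If $\gamma_\varepsilon<\gamma_\delta$, or if $\gamma_\varepsilon=\gamma_\delta$ and $k_\varepsilon\le k_\delta$, take $T=T_n(k_\delta,\gamma_\delta,2\alpha+\gamma_\delta+1)$. Then $\mathcal R[\widehat F_T]\lesssim n^{-1}$.*

- *(b2) If $\gamma_\varepsilon=\gamma_\delta=\gamma$ and $k_\varepsilon>k_\delta$, take $T=T_n(k_\varepsilon,\gamma,2\alpha)$. Then*
$$\mathcal R[\widehat F_T]\lesssim n^{-k_\delta/k_\varepsilon}(\ln n)^{-[2\alpha(1-k_\delta/k_\varepsilon)+\gamma+1]/\gamma}.$$

- *(b3) If $\gamma_\varepsilon>\gamma_\delta$, take for $T$ the largest positive root of*
$$2\alpha\ln T+2k_\delta T^{\gamma_\delta}+2k_\varepsilon T^{\gamma_\varepsilon}=\ln n+\ln\frac{k_\delta\gamma_\delta}{k_\varepsilon\gamma_\varepsilon}. \tag{4.2}$$
*Then*
$$\mathcal R[\widehat F_T]\lesssim(\ln n)^{-(2\alpha+\gamma_\delta+1)/\gamma_\varepsilon}\exp\Big\{-2k_\delta\Big(\frac{\ln n}{2k_\varepsilon}\Big)^{\gamma_\delta/\gamma_\varepsilon}[1+o(1)]\Big\}.$$

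*(c) Assume $(\mathrm O_\delta)$ and $(\mathrm S_\varepsilon)$, and take $T=T_n(k_\varepsilon,\gamma_\varepsilon,2\alpha-\gamma_\varepsilon)$. Then*
$$\mathcal R[\widehat F_T]\lesssim(\ln n)^{-(2\alpha+2\beta_\delta+1)/\gamma_\varepsilon}.$$

*(d) Assume $(\mathrm S_\delta)$, $(\mathrm O_\varepsilon)$ and $\alpha+\beta_\varepsilon>1/2$, and take $T$ as in (b1). Then $\mathcal R[\widehat F_T]\lesssim n^{-1}$.*

**Remark 1** PTD describe the root of (4.2) as unique. For $\alpha<0$ and large $n$ there is a second root near zero. The largest root tends to infinity and is the one used in their proof.

We turn to lower bounds, for which we assume the following.

**(B)** The function $\varphi_\delta$ has no zeros, and its phase $\varphi_\delta/|\varphi_\delta|$ is uniformly continuous. The function $\varphi_\varepsilon$ is differentiable with bounded derivative.

For integers $j\ge1$, put
$$d_j:=\min_{[j,j+1]}|\varphi_\delta|,\qquad r_j:=\sup_{[j,j+1]}\big(|\varphi_\varepsilon|+|\varphi_\varepsilon'|\big).$$
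The next inequality requires no particular rate of decay of either characteristic function.

**Proposition 4.2** *Let $\alpha>1/2$ and $L>0$, and assume* **(B)**. *There is a constant $c>0$ such that, for every $n\ge1$ and every estimator $\widehat F$,*
$$\mathcal R[\widehat F]\ge c\sum_{j=1}^\infty\frac{d_j^2}{j^2\,(j^{2\alpha}+nr_j^2)}. \tag{4.3}$$

Explicit rates are obtained by keeping a block of terms of this series. We use the conditions
$$(\mathrm O'_\delta)\quad|\varphi_\delta(t)|\gtrsim(1+|t|)^{-\beta_\delta},\qquad\qquad(\mathrm S'_\delta)\quad|\varphi_\delta(t)|\gtrsim\mathrm e^{-k_\delta|t|^{\gamma_\delta}},$$
$$(\mathrm O'_\varepsilon)\quad|\varphi_\varepsilon(t)|+|\varphi_\varepsilon'(t)|\lesssim(1+|t|)^{-\beta_\varepsilon},\qquad(\mathrm S'_\varepsilon)\quad|\varphi_\varepsilon(t)|+|\varphi'_\varepsilon(t)|\lesssim\mathrm e^{-k_\varepsilon|t|^{\gamma_\varepsilon}}.$$

**Theorem 4.3** *Let $\alpha>1/2$ and $L>0$, and assume* **(B)**. *The following bounds hold uniformly over all estimators $\widehat F$.*

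*(a) Under $(\mathrm O'_\delta)$ and $(\mathrm O'_\varepsilon)$,*
$$\mathcal R[\widehat F]\gtrsim n^{-(2\alpha+2\beta_\delta+1)/(2\alpha+2\beta_\varepsilon)}.$$
*If moreover $\beta_\varepsilon=\beta_\delta+1/2$, then $\mathcal R[\widehat F]\gtrsim n^{-1}\ln n$.*

*(b) Under $(\mathrm S'_\delta)$ and $(\mathrm S'_\varepsilon)$,*
$$\mathcal R[\widehat F]\gtrsim(\ln n)^{-(2\alpha+1)/\gamma_\varepsilon}\exp\Big\{-2^{1+\gamma_\delta}k_\delta\Big(\frac{\ln n}{2k_\varepsilon}\Big)^{\gamma_\delta/\gamma_\varepsilon}\Big\}.$$

*(c) Under $(\mathrm O'_\delta)$ and $(\mathrm S'_\varepsilon)$,*
$$\mathcal R[\widehat F]\gtrsim(\ln n)^{-(2\alpha+2\beta_\delta+1)/\gamma_\varepsilon}.$$

**Remark 2** Theorem 4.3 contains Theorem 4.4 of PTD. Their hypotheses include the primed conditions of each part, which make $\varphi_\delta$ zero-free and $\varphi_\varepsilon'$ bounded. They also require $\operatorname{Arg}\varphi_\delta$ to have two bounded continuous derivatives. This makes the phase Lipschitz, so **(B)** holds. Their further requirement that $L$ be large is not needed here.

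**Remark 3** The second assertion of Theorem 4.3(a) goes beyond PTD. Let $\alpha>1/2$ and $\beta_\varepsilon=\beta_\delta+1/2$, and assume **(A)**, **(B)**, $(\mathrm O_\delta)$, $(\mathrm O'_\delta)$, $(\mathrm O_\varepsilon)$ and $(\mathrm O'_\varepsilon)$. The two theorems then give
$$\inf_{\widehat F}\mathcal R[\widehat F]\asymp n^{-1}\ln n.$$
Thus the estimator of Theorem 4.1(a) is rate optimal in this case, contrary to the conclusion drawn in Remark 4(a) of PTD. Gamma errors $\delta$ and $\varepsilon$ with shape parameters $\beta$ and $\beta+1/2$ are an example. The statement also covers $\delta\equiv0$ and $\beta_\varepsilon=1/2$, a case outside the lower bound of Dattner et al. (2011, Theorem 2.2).

## 5 Proofs

**Proof of Proposition 3.1** Write $\widehat F_T(x)=\frac12-\frac1{\pi n}\sum_{j=1}^n(u+v)(Y_j-x)$, where
$$u(y):=\int_0^1\Im\{m(t)\mathrm e^{\mathrm ity}\}\frac{\mathrm dt}t,\qquad v(y):=\Im\int_1^T\frac{m(t)}t\,\mathrm e^{\mathrm ity}\,\mathrm dt .$$
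The point is that $u$ is bounded and $v$ is square integrable.

Since $m|\varphi_\varepsilon|^2=\varphi_\delta\overline{\varphi_\varepsilon}=\varphi_{\delta-\varepsilon}$, we have
$$m=\varphi_{\delta-\varepsilon}+m\,(1-|\varphi_\varepsilon|^2).$$
Hence, for $0<s<1$,
$$\int_s^1\Im\{m(t)\mathrm e^{\mathrm ity}\}\frac{\mathrm dt}t=\mathbb E\int_s^1\frac{\sin (t(y+\delta-\varepsilon))}t\,\mathrm dt+\int_s^1\Im\{m(t)\mathrm e^{\mathrm ity}\}\frac{1-|\varphi_\varepsilon(t)|^2}t\,\mathrm dt .$$
Both terms are bounded uniformly in $s$ and $y$, and converge as $s\downarrow0$. For the first, this holds because $\int_0^zt^{-1}\sin t\,\mathrm dt$ is a bounded continuous function of $z$. For the second, $m$ is bounded on $[0,1]$, and $(1-|\varphi_\varepsilon(t)|^2)/t$ is integrable there by **(A)**. So $u$ is well defined and bounded.

By Fubini's theorem on $[s,T]$ and bounded convergence as $s\downarrow0$, we may take expectations inside the integral in (2.2). Thus $\mathbb E\widehat F_T(x)$ is the right side of (2.1) with the integral stopped at $T$. As $t^{2\alpha}\le2(1+t^2)^\alpha$ for $t\ge1$, the Cauchy–Schwarz inequality gives
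$$|\mathbb E\widehat F_T(x)-F_W(x)|^2\le\Big(\int_T^\infty\frac{|\varphi_X(t)\varphi_\delta(t)|}t\,\mathrm dt\Big)^2\le2L\,B(T).$$

By Fourier inversion, the Cauchy–Schwarz inequality and (3.1), the density of $Y$ satisfies
$$2\pi\|f_Y\|_\infty\le\int|\varphi_X\varphi_\varepsilon|\le\Big(L\int|\varphi_\varepsilon(t)|^2(1+t^2)^{-\alpha}\mathrm dt\Big)^{1/2}=:M<\infty .$$
Plancherel's theorem now yields
$$\mathbb E\,v(Y-x)^2\le\|f_Y\|_\infty\int v^2\le M\int_1^T\frac{|m(t)|^2}{t^2}\,\mathrm dt .$$
Therefore $n\operatorname{Var}\widehat F_T(x)\le2\pi^{-2}(\|u\|_\infty^2+M)\,V(T)$. Adding the squared bias completes the proof. □

**Proof of Theorem 4.1** Condition (3.1) holds under $(\mathrm S_\varepsilon)$, and under $(\mathrm O_\varepsilon)$ when $\alpha+\beta_\varepsilon>1/2$. So Proposition 3.1 applies in every case.

For $q\in\mathbb R$ and $\kappa,\gamma>0$, l'Hôpital's rule gives, as $T\to\infty$,
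$$\int_T^\infty t^q\mathrm e^{-\kappa t^\gamma}\mathrm dt\sim\frac{T^{q+1-\gamma}\mathrm e^{-\kappa T^\gamma}}{\kappa\gamma},\qquad\int_1^Tt^q\mathrm e^{\kappa t^\gamma}\mathrm dt\sim\frac{T^{q+1-\gamma}\mathrm e^{\kappa T^\gamma}}{\kappa\gamma}. \tag{5.1}$$
Consequently
$$B(T)\lesssim\overline B(T):=\begin{cases}T^{-2\alpha-2\beta_\delta-1}&\text{under }(\mathrm O_\delta),\\ T^{-2\alpha-\gamma_\delta-1}\mathrm e^{-2k_\delta T^{\gamma_\delta}}&\text{under }(\mathrm S_\delta).\end{cases}$$
Directly from (4.1), the cut-off $T=T_n(k,\gamma,p)$ satisfies
$$T\sim\Big(\frac{\ln n}{2k}\Big)^{1/\gamma},\qquad T^p\mathrm e^{2kT^\gamma}\sim n. \tag{5.2}$$
The left side of (4.2) is continuous and is equivalent to $2k_\varepsilon T^{\gamma_\varepsilon}$ at infinity. So the cut-off in (b3) exists for large $n$ and satisfies $T\sim(\ln n/(2k_\varepsilon))^{1/\gamma_\varepsilon}$.

In (b1), in (d), and in (a) with $\beta_\varepsilon\le\beta_\delta+1/2$, the chosen cut-off gives $\overline B(T)\asymp n^{-1}$. In (b1) and (d) the function $m$ is bounded, so $V(T)\lesssim1$. In (a) we have $V(T)\lesssim1+\int_1^Tt^{2\beta_\varepsilon-2\beta_\delta-2}\mathrm dt$. This is bounded if $\beta_\varepsilon<\beta_\delta+1/2$, and is of order $\ln n$ if equality holds. These cases are proved.

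The four remaining cases are listed below. The middle column comes from direct integration or (5.1), and the last from the choice of $T$, using (5.2) or (4.2).

| Case | $V(T)\lesssim$ | $n\asymp$ |
|---|---|---|
| (a), $\beta_\varepsilon>\beta_\delta+1/2$ | $T^{2\beta_\varepsilon-2\beta_\delta-1}$ | $T^{2\alpha+2\beta_\varepsilon}$ |
| (b2) | $T^{-\gamma-1}\mathrm e^{2(k_\varepsilon-k_\delta)T^\gamma}$ | $T^{2\alpha}\mathrm e^{2k_\varepsilon T^\gamma}$ |
| (b3) | $T^{-\gamma_\varepsilon-1}\mathrm e^{2k_\varepsilon T^{\gamma_\varepsilon}}$ | $T^{2\alpha}\mathrm e^{2k_\delta T^{\gamma_\delta}+2k_\varepsilon T^{\gamma_\varepsilon}}$ |
| (c) | $T^{-2\beta_\delta-\gamma_\varepsilon-1}\mathrm e^{2k_\varepsilon T^{\gamma_\varepsilon}}$ | $T^{2\alpha-\gamma_\varepsilon}\mathrm e^{2k_\varepsilon T^{\gamma_\varepsilon}}$ |

In each row, division gives $V(T)/n\lesssim\overline B(T)$; in (b3) this uses $\gamma_\varepsilon>\gamma_\delta$. Hence $\mathcal R[\widehat F_T]\lesssim\overline B(T)$. Substituting $T$ gives the stated rates, where in (b2) we use $\mathrm e^{-2k_\delta T^\gamma}\asymp(T^{2\alpha}/n)^{k_\delta/k_\varepsilon}$. □

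**Proof of Proposition 4.2** Put $t_j:=j+1/2$ and $\theta_j:=\operatorname{Arg}\varphi_\delta(t_j)$. By the uniform continuity in **(B)**, we can fix $h\in(0,1/2]$ so small that $2^{\alpha+2}h\le L$ and
$$\Re\{\mathrm e^{-\mathrm i\theta_j}\varphi_\delta(t)\}\ge\tfrac12|\varphi_\delta(t)|\ge\tfrac12d_j\qquad\text{for all }j\ge1\text{ and }|t-t_j|\le h. \tag{5.3}$$
Let $J\ge1$ be an integer and let $\eta>0$. Set
$$w_j:=j^{2\alpha}+nr_j^2,\qquad S:=\sum_j\frac{d_j^2}{j^2w_j},\qquad b_j:=\frac{\eta\,d_j}{\sqrt S\,jw_j},$$
where all sums run over $1\le j\le J$. Then
$$\sum_jw_jb_j^2=\eta^2,\qquad\sum_j\frac{b_jd_j}j=\eta\sqrt S. \tag{5.4}$$
Below, $C$ denotes constants that do not depend on $n$, $J$ or $\eta$.

Our two candidates for $f_X$ are
$$f_0(x):=\frac{1-\cos hx}{\pi hx^2},\qquad f_1(x):=f_0(x)\Big(1+2\sum_jb_j\sin(t_jx+\theta_j)\Big).$$
The first is the Fejér density, whose Fourier transform is the triangle $\Delta(t):=\max\{1-|t|/h,0\}$. So $\psi:=\varphi_{f_1}-\varphi_{f_0}$ is given by
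$$\psi(t)=\mathrm i\sum_jb_j\mathrm e^{-\mathrm i\theta_j}\Delta(t-t_j)\quad(t\ge0),\qquad\psi(-t)=\overline{\psi(t)}.$$
The $j$th term is supported in $[j,j+1]$. On that interval $|\psi|\le b_j$, and $|\psi'|\le b_j/h$ almost everywhere.

*Step 1: both candidates lie in the class.* We have $\int f_1=1+\psi(0)=1$. Since $\alpha>1/2$, the Cauchy–Schwarz inequality and (5.4) give
$$\sum_jb_j\le\eta\Big(\sum_jj^{-2\alpha}\Big)^{1/2}\le C\eta,$$
so $f_1\ge0$ for small $\eta$. The functions $\Delta$ and $\psi$ have disjoint supports. Hence, for $\ell=0,1$,
$$\int|\varphi_{f_\ell}(t)|^2(1+t^2)^\alpha\mathrm dt\le2^{\alpha+1}h+C\sum_jj^{2\alpha}b_j^2\le\frac L2+C\eta^2 .$$
Thus $f_0,f_1\in\mathcal S(\alpha,L)$ for small $\eta$.

*Step 2: the targets are far apart.* Let $F_\ell$ be the value of $F_W(0)$ when $f_X=f_\ell$. We use (2.1), (5.3) and (5.4), together with $\int\Delta=h$ and $t\le2j$ on $[j,j+1]$:
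$$F_0-F_1=\frac1\pi\sum_jb_j\int_j^{j+1}\Delta(t-t_j)\,\Re\{\mathrm e^{-\mathrm i\theta_j}\varphi_\delta(t)\}\frac{\mathrm dt}t\ \ge\ \frac{h\eta}{4\pi}\sqrt S. \tag{5.5}$$

*Step 3: the observations are close.* When $f_X=f_\ell$, the density of $Y$ is $p_\ell(y):=\mathbb Ef_\ell(y-\varepsilon)$. From $(y-\varepsilon)^2\le(1+y^2)(1+\varepsilon^2)$ we get
$$\pi h(1+y^2)\,p_0(y)\ge\mathbb E\,\frac{1-\cos (h(y-\varepsilon))}{1+\varepsilon^2}.$$
The right side is continuous and periodic in $y$, and it is positive because $\varepsilon$ has no atoms. Therefore $1/p_0(y)\le C(1+y^2)$.

The Fourier transform $\psi\varphi_\varepsilon$ of $p_1-p_0$ is Lipschitz and compactly supported. Plancherel's theorem, applied to it and to its derivative, gives
$$\chi^2:=\int\frac{(p_1-p_0)^2}{p_0}\le C\int\big(|\psi\varphi_\varepsilon|^2+|(\psi\varphi_\varepsilon)'|^2\big)\le C\sum_jb_j^2r_j^2\le\frac{C\eta^2}n .$$
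Now fix $\eta$, independently of $n$ and $J$, so small that Step 1 applies and $\chi^2\le1/n$.

*Step 4: conclusion.* Let $\mathbb E_\ell$ denote expectation when $f_X=f_\ell$. The likelihood ratio $\Lambda:=\prod_{\nu=1}^np_1(Y_\nu)/p_0(Y_\nu)$ satisfies $\mathbb E_0\Lambda^2=(1+\chi^2)^n<4$. By the triangle and Cauchy–Schwarz inequalities,
$$F_0-F_1\le\mathbb E_1|\widehat F(0)-F_1|+\mathbb E_0\big[\Lambda\,|\widehat F(0)-F_0|\big]\le3\sqrt{\mathcal R[\widehat F]} .$$
With (5.5) this yields $\mathcal R[\widehat F]\ge(h\eta/(12\pi))^2S$. Letting $J\to\infty$ proves (4.3). □

**Proof of Theorem 4.3** Put $N:=n^{1/(2\alpha+2\beta_\varepsilon)}$ in (a), and $N:=(\ln n/(2k_\varepsilon))^{1/\gamma_\varepsilon}$ in (b) and (c). By $(\mathrm O'_\varepsilon)$ or $(\mathrm S'_\varepsilon)$, we have $nr_j^2\le Cj^{2\alpha}$ for all $j\ge N$. For large $n$, at least $N/2$ integers $j$ satisfy $N\le j\le2N-1$. Keeping only these terms in (4.3), we obtain
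$$\mathcal R[\widehat F]\gtrsim N^{-2\alpha-1}\min_{[N,2N]}|\varphi_\delta|^2\gtrsim\begin{cases}N^{-2\alpha-2\beta_\delta-1}&\text{under }(\mathrm O'_\delta),\\ N^{-2\alpha-1}\mathrm e^{-2k_\delta(2N)^{\gamma_\delta}}&\text{under }(\mathrm S'_\delta).\end{cases}$$
Substituting $N$ gives the first bound of (a) and the bounds (b) and (c).

Finally, let $\beta_\varepsilon=\beta_\delta+1/2$ in (a). For $j\le N$ we have $j^{2\alpha}+nr_j^2\le Cnj^{-2\beta_\varepsilon}$. Keeping these terms instead gives
$$\mathcal R[\widehat F]\gtrsim\frac1n\sum_{j\le N}j^{2\beta_\varepsilon-2\beta_\delta-2}=\frac1n\sum_{j\le N}\frac1j\asymp\frac{\ln n}n .\qquad\square$$
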